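# Globally Optimal Frequency Regulation in Congested Lossless Power Grids Without Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider frequency regulation and social welfare maximization under line limits in lossless, fixed-voltage grids with sinusoidal flows. On meshed networks this problem is nonconvex. We construct a randomized price-based controller that finds its global optimum on every connected network, although the buses exchange no messages. Every bus must be able to adjust its injection without capacity limits. It uses its own marginal cost, the ratings of its own lines, exact local frequency and flow measurements, and a common clock. Costs need not be convex. If the grid starts at a steady state strictly within the line limits and the initial gains are small enough, then no line is ever overloaded and the frequency deviation tends to zero, for every realization. If the random term is also reduced slowly enough, the welfare converges to its global maximum in probability, and almost surely in time average. An example shows that local optima can lose almost all of this welfare.

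## I. Introduction

Real-time prices are meant to balance a power grid and to allocate its resources efficiently. Once transmission lines reach their ratings, efficient prices differ from bus to bus and depend on the whole network. It is then not obvious that any local mechanism can find them.

Stegink, De Persis and van der Schaft [1] wrote two pricing mechanisms as port-Hamiltonian systems and coupled them to the swing equations. They proved local convergence to the social optimum, given a connected communication graph, and listed congestion as their first open problem. Their subsequent paper [2] treats it for acyclic networks. Meshed networks are treated in [3], with linearized flows and communication between neighbors.

With cycles and nonlinear flows, the feasible injections need not form a convex set [4]. Deciding feasibility under injection bounds is strongly NP-hard even without losses [5]. Feedback and continuous-time methods for such problems [6], [7] use network sensitivities and target points satisfying the first-order optimality conditions.

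The idea of reading prices from the frequency goes back to [8], and a recent treatment for a copper-plate model is [9]. Without communication or line limits, decentralized integral control gives nearly optimal dispatch [10], and leaky integral control trades dispatch accuracy against frequency error [11].

In this paper we show that the *global* optimum of the congested nonlinear problem can be reached with no communication graph. The setting is that of [1], with separable costs: lossless lines, fixed voltages and a freely adjustable injection at every bus. We also require a common clock, exact local measurements, a start near an admissible steady state, and small initial gains. Theorem 1 gives frequency regulation and compliance with the line limits. Theorem 2 gives global optimality in probability and in time average, under slow cooling. To our knowledge, no earlier frequency controller has such a guarantee for this problem, even with communication.

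The starting point is that the gradient market of [1] contains a virtual network, built like the physical one, whose task is to propagate prices. Under congestion the correct virtual network is the adjoint of the linearized grid. Because the grid is Hamiltonian, its steady-state sensitivity is symmetric, so the grid can serve as its own adjoint.

This use of reciprocity is the adjoint-network principle [12], known in machine learning as equilibrium propagation [13]. Injected signals have also been used for power sharing among inverters [14]. To escape local optima we use Langevin annealing [15], of which a version with communication appears in [16]. We compare the iteration with a diffusion as in [17], [18]. Our contribution is the controller that combines these ideas, and the proof that it explores the whole nonconvex feasible set while the swing dynamics remain secure.

Section II introduces the model and the welfare problem. Section III presents the controller and its stability, and Section IV proves global optimality. Section V contains an example, and Section VI concludes.

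## II. Preliminaries

### A. Power network model

The network is a connected graph with $n\ge2$ buses, $m$ lines and incidence matrix $D$. Let $\eta=D^T\delta$ be the voltage angle differences, $\omega$ the frequency deviations, and $u=u_g-u_d$ the net injections. As in [1],

$$\dot\eta=D^T\omega,\qquad M\dot\omega=-A\omega-D\Gamma\sin\eta+u, \tag{1}$$

where $M$, $A$ and $\Gamma=\operatorname{diag}(\gamma_k)$ are positive diagonal matrices. This is a port-Hamiltonian system with energy $\frac12\omega^TM\omega-\mathbf 1^T\Gamma\cos\eta$.

Line $k$ carries the flow $f_k=\gamma_k\sin\eta_k$ and has a rating $\bar f_k\in(0,\gamma_k)$. Put $\bar\eta_k=\arcsin(\bar f_k/\gamma_k)$. To fix the angle reference, let $a=\mathbf 1^TA\mathbf 1$ and $s(x)=\mathbf 1^TAx/a$. Every $x\in\mathbb R^n$ splits as $x=\delta+s(x)\mathbf 1$ with $s(\delta)=0$. The admissible angles form the compact polytope

$$\Theta=\{\delta:\ s(\delta)=0,\ |(D^T\delta)_k|\le\bar\eta_k\text{ for all }k\},$$

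and the corresponding injections are $P(\delta)=D\Gamma\sin(D^T\delta)$.

### B. Social welfare problem

Let $R_i(u_i)$ be the least value of generation cost minus consumer utility at bus $i$, given its net injection $u_i$. The social welfare is $-R(u)$, where $R(u)=\sum_iR_i(u_i)$.

**Assumption 1.**

- The grid obeys (1), and each bus can choose any value of $u_i$.
- Each $R_i$ belongs to $C^2(\mathbb R)$. It need not be convex.
- Bus $i$ knows $R_i'$ and the ratings of its own lines. It measures $\omega_i$ and the flows on those lines exactly.
- The buses have a common clock and independent sources of randomness.

The congested social welfare problem is

$$R^*=\min\{R(u):\ u=P(\delta),\ \delta\in\Theta\}. \tag{2}$$

Write $\mathcal U^*$ for its set of globally optimal injections. At any local optimum,

$$\lambda=\nabla R(u),\qquad D\Gamma\operatorname{diag}(\cos\eta)D^T\lambda+D\theta=0, \tag{3}$$

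for some $\theta$ in the normal cone of $\prod_k[-\bar\eta_k,\bar\eta_k]$ at $\eta$. The entries of $\lambda$ are the locational marginal prices. Section V shows that (3) is far from sufficient for optimality.

### C. Facts from probability

The Poincaré constant of a probability measure $\pi$ is the least $C_\pi$ such that $\operatorname{Var}_\pi g\le C_\pi\int|\nabla g|^2d\pi$ for all smooth $g$. We use four standard results.

**(F1)** If $\pi$ is log-concave, then $C_\pi$ is at most a universal constant times $\int|x|^2d\pi$ [19].

**(F2)** Multiplying the density by $e^g$ and normalizing increases $C_\pi$ by at most the factor $e^{\operatorname{osc}g}$, where $\operatorname{osc}=\sup-\inf$. Taking the image under an $L$-Lipschitz map increases it by at most the factor $L^2$ [20].

**(F3)** Let $\pi\propto e^{-\Psi}$ with $\nabla\Psi$ Lipschitz, and let $W$ be a Brownian motion. If $dZ=-\nabla\Psi(Z)dt+\sqrt2\,dW$ and $Z_0$ has density $p$, then [20]

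$$\|\operatorname{law}Z_S-\pi\|_{TV}\le e^{-S/C_\pi}\Big(\int p^2/\pi\Big)^{1/2}.$$

**(F4)** If also $dY=\alpha_tdt+\sqrt2\,dW$, with $\alpha$ adapted and $Y_0$ distributed as $Z_0$, then

$$\|\operatorname{law}Y_S-\operatorname{law}Z_S\|_{TV}^2\le\mathbb E\int_0^S|\alpha_t+\nabla\Psi(Y_t)|^2dt.$$

This is the Girsanov entropy bound [21] combined with Pinsker's inequality.

## III. Reciprocity-based controller

The controller works in rounds $\nu=\nu_0,\nu_0+1,\dots$ of duration $2T_\nu$. Its parameters are

$$h_\nu=\nu^{-1/2},\quad \kappa_\nu=\nu^{-2/5},\quad \ell_\nu=\nu^{-1/30},\quad \mu_\nu=\nu^{-1/60},\quad T_\nu=(\log\nu)^2,$$

together with $\rho_\nu=\kappa_\nu/h_\nu=\nu^{1/10}$ and an inverse temperature $\beta_\nu\ge1$. A large $\nu_0$ thus means small initial gains. Given the set-point $u_\nu\in\mathbb R^n$, round $\nu$ has four steps.

1. *Hold.* Apply $u=u_\nu$ for a time $T_\nu$, ending at time $t_\nu$.

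2. *Probe.* For a further time $T_\nu$, apply $u=u_\nu-Dr_\nu$, where
$$r_{\nu,k}=\kappa_\nu\operatorname{sign}(f_k(t_\nu))\max\{|f_k(t_\nu)|-\bar f_k+\mu_\nu,\,0\}. \tag{4}$$

3. *Read the price.* Set
$$\lambda_\nu=\frac1{h_\nu}\int_{t_\nu}^{t_\nu+T_\nu}\big(\omega(t)-\omega(t_\nu)\big)\,dt-\rho_\nu\,\omega(t_\nu). \tag{5}$$

4. *Update.* Set
$$u_{\nu+1}=u_\nu+h_\nu\big(\lambda_\nu-\nabla R(u_\nu)\big)+w_\nu. \tag{6}$$

The dither $w_\nu$ is generated from independent standard Gaussian vectors $\xi_\nu$. Starting from $y_{\nu_0}=0$, let

$$y_{\nu+1}=\operatorname{clip}\Big((1-\kappa_\nu)y_\nu+\sqrt{2h_\nu/\beta_\nu}\,\xi_\nu\Big),\qquad w_\nu=y_{\nu+1}-(1-\kappa_\nu)y_\nu, \tag{7}$$

where each component is clipped to $[-\ell_{\nu+1},\ell_{\nu+1}]$. Unless clipping occurs, $w_\nu=\sqrt{2h_\nu/\beta_\nu}\,\xi_\nu$.

All operations are local. The two ends of a line measure the same flow, so each can evaluate (4) alone. Equations (5)–(7) act componentwise. Apart from the dither, (6) is a sampled form of the producer and consumer dynamics in [1].

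### A. The price signal

Below, $c$ and $C$ denote positive constants that may depend on the network and on $R$, but not on $\nu$, $\nu_0$ or the realization. We take $\nu_0$ so large that $\mu_{\nu_0}\le\frac12\min_k\bar f_k$. Let $\Theta_\nu\subset\Theta$ be the polytope for the ratings $\bar f_k-\mu_\nu$, with angle limits $\bar\eta_{\nu,k}$.

We first modify the closed loop outside the secure region. Fix $\eta^+$ with $\max_k\bar\eta_k<\eta^+<\pi/2$.

- In (1) and in $P$, replace $\sin$ by a smooth function $\sigma$ that equals $\sin$ on $[-\eta^+,\eta^+]$ and satisfies $c\le\sigma'\le C$ and $|\sigma''|\le C$.
- On this interval, write (4) as $r_{\nu,k}=\kappa_\nu b_{\nu,k}(\eta_k(t_\nu))$. Extend $b_{\nu,k}$ continuously by constants on both sides. It is then nondecreasing, bounded and Lipschitz, uniformly in $\nu$.

The proof of Theorem 1 shows that the solutions considered never reach the modified region.

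Define

$$V(x)=\sum_k\gamma_k\int_0^{(D^Tx)_k}\sigma(z)\,dz+\frac a2s(x)^2,\qquad\text{so that}\quad\nabla V(x)=P(x)+s(x)A\mathbf 1 .$$

The Hessian $K=\nabla^2V$ is Lipschitz and satisfies $cI\le K\le CI$ and $K\mathbf 1=A\mathbf 1$. Hence $X=(\nabla V)^{-1}$ is a bi-Lipschitz bijection of $\mathbb R^n$ with Lipschitz derivative $K(X)^{-1}$. Moreover $s(X(u))=\mathbf 1^Tu/a$. For constant $u$ and $x=X(u)$, the point $(\eta,\omega)=(D^Tx,s(x)\mathbf 1)$ is an equilibrium of (1). We call it the *synchronous state* of $u$.

**Lemma 1.** *Let $u$ be constant and $x=X(u)$. Put $\tilde\omega=\omega-s(x)\mathbf 1$, and define $\tilde\delta$ by $D^T\tilde\delta=\eta-D^Tx$ and $s(\tilde\delta)=0$. In the modified system, $|(\tilde\delta,\tilde\omega)(t)|\le Ce^{-ct}|(\tilde\delta,\tilde\omega)(0)|$ uniformly in $u$, and*

$$\int_0^T\tilde\omega\,dt=\tilde\delta(T)-\tilde\delta(0)-\frac1a\mathbf 1\mathbf 1^TM\big(\tilde\omega(T)-\tilde\omega(0)\big). \tag{8}$$

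*Proof.* Let $q=\nabla V(x+\tilde\delta)-\nabla V(x)$. Then $\mathbf 1^Tq=0$, $\tilde\delta^Tq\ge c|\tilde\delta|^2$, and

$$\dot{\tilde\delta}=\tilde\omega-s(\tilde\omega)\mathbf 1,\qquad M\dot{\tilde\omega}=-A\tilde\omega-q .$$

The shifted Hamiltonian

$$\bar H=\tfrac12\tilde\omega^TM\tilde\omega+V(x+\tilde\delta)-V(x)-\nabla V(x)^T\tilde\delta$$

is comparable to $|(\tilde\delta,\tilde\omega)|^2$ and satisfies $\dot{\bar H}=-\tilde\omega^TA\tilde\omega$. Also,

$$\tfrac{d}{dt}(\tilde\delta^TM\tilde\omega)\le C|\tilde\omega|^2-c|\tilde\delta|^2.$$

Adding a small multiple of this cross term to $\bar H$, as in [22], gives exponential decay. Finally, $a\,s(\tilde\omega)=-\mathbf 1^TM\dot{\tilde\omega}$, so integrating the equation for $\tilde\delta$ gives (8). ∎

We measure overload and imbalance by

$$B_\nu(x)=\sum_k\int_0^{(D^Tx)_k}b_{\nu,k}(z)\,dz+\frac a2s(x)^2,\qquad \Phi_\nu(u)=B_\nu(X(u)).$$

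The function $B_\nu$ is convex and vanishes exactly on $\Theta_\nu$. In general $\Phi_\nu$ is not convex. Since $K$ is symmetric,

$$\nabla\Phi_\nu(u)=K(x)^{-1}Db_\nu(D^Tx)+s(x)\mathbf 1,\qquad x=X(u). \tag{9}$$

Thus $\nabla\Phi_\nu$ is Lipschitz uniformly in $\nu$, and $|\nabla\Phi_\nu-\nabla\Phi_j|\le C|\mu_\nu-\mu_j|$. Also $\Phi_{\nu+1}\le\Phi_\nu$. No bus knows the function $\Phi_\nu$, but by the next lemma each bus measures its own partial derivative.

**Lemma 2.** *Suppose that round $\nu$ starts at distance $\epsilon_\nu\le1$ from the synchronous state of $u_\nu$. Then*

$$|h_\nu\lambda_\nu+\kappa_\nu\nabla\Phi_\nu(u_\nu)|\le C\kappa_\nu^2. \tag{10}$$

*The distance from that synchronous state is at most $C(\epsilon_\nu+\kappa_\nu)$ throughout the round, and at most $C\kappa_\nu$ at its end.*

*Proof.* Let $x=X(u_\nu)$ and $x'=X(u_\nu-Dr_\nu)$. By Lemma 1, at time $t_\nu$ the state is within $Ce^{-cT_\nu}$ of the synchronous state of $u_\nu$. We have $|r_\nu|\le C\kappa_\nu$ and $s(x')=s(x)$. Taylor expansion of $X$ gives

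$$x'-x=-\kappa_\nu K(x)^{-1}Db_\nu(D^Tx)+O(\kappa_\nu^2+e^{-cT_\nu}).$$

Apply Lemma 1 to the probing interval. At its start, $\tilde\delta=x-x'+O(e^{-cT_\nu})$ and $\tilde\omega=O(e^{-cT_\nu})$. At its end, both are $O(e^{-cT_\nu})$. Hence (5) and (8) give

$$h_\nu\lambda_\nu=x'-x-\kappa_\nu s(x)\mathbf 1+O(T_\nu e^{-cT_\nu}).$$

Since $T_\nu e^{-cT_\nu}\le C\kappa_\nu^2$, comparison with (9) proves (10). The distance bounds follow from Lemma 1 and $|x'-x|\le C\kappa_\nu$. ∎

**Lemma 3.** *With $d=\operatorname{dist}(x,\Theta_\nu)$,*

$$c\min(d,d^2)\le B_\nu(x)\le Cd^2. \tag{11}$$

*Moreover, $|\nabla\Phi_\nu|^2\ge c\,\Phi_\nu$ wherever $\Phi_\nu\le1$.*

*Proof.* The upper bound holds because $\nabla B_\nu$ is Lipschitz and vanishes on $\Theta_\nu$.

For the lower bound, write $x=\delta+s\mathbf 1$. Let $o\ge0$ be the largest excess of $|(D^T\delta)_k|$ over $\bar\eta_{\nu,k}$, and let $\underline\eta=\min_k\bar\eta_{\nu,k}\ge c$. The point $\delta'=\delta\,\underline\eta/(\underline\eta+o)$ lies in $\Theta_\nu$, and $|\delta-\delta'|=|\delta'|\,o/\underline\eta$. Thus $d\le C(o+|s|)$. The definition of $b_\nu$ gives $B_\nu\ge c\min(o,o^2)+as^2/2$, and (11) follows.

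If $B_\nu\le1$, then $d$ is bounded, so $B_\nu\ge cd^2$. Convexity gives $B_\nu\le|\nabla B_\nu|\,d$, whence $|\nabla B_\nu|^2\ge cB_\nu$. Finally, $\nabla\Phi_\nu=K^{-1}\nabla B_\nu$. ∎

### B. Stability

The steady states with zero frequency deviation and flow margin $\mu_\nu$ form the set

$$\Omega_\nu=\{(\eta,\omega,u)=(D^T\delta,0,P(\delta)):\ \delta\in\Theta_\nu\}.$$

Every steady state with zero frequency deviation and angles strictly within the limits belongs to $\Omega_\nu$ for large $\nu$, however poor its welfare.

**Theorem 1.** *Under Assumption 1 there are $\varepsilon,\nu^*,C_0>0$, depending only on the network and $R$, with the following property. Let $\nu_0\ge\nu^*$, and let the initial state $(\eta,\omega,u_{\nu_0})$, with $\eta\in\operatorname{im}D^T$, be at distance $d_0\le\varepsilon$ from $\Omega_{\nu_0}$. Then, for every realization of the dither, the original closed loop (1), (4)–(7) satisfies the following.*

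1. *At all times, $|\eta_k|<\pi/2$ and $|f_k|\le\bar f_k+C_0d_0$ for all $k$. In particular, if $d_0=0$, no line is ever overloaded.*
2. *Throughout every round $\nu\ge2\nu_0$, no line is overloaded and $(\eta,\omega,u)$ is within $C_0\ell_\nu$ of $\Omega_\nu$. In particular, $\omega(t)\to0$.*

*Proof.* We work with the modified system. Put $v_\nu=u_\nu-y_\nu$ and $\varphi_\nu=\Phi_\nu(v_\nu)$, and let $\epsilon_\nu$ be as in Lemma 2. Initially, $\varphi_{\nu_0}\le Cd_0^2$ and $\epsilon_{\nu_0}\le Cd_0$.

Suppose that $\varphi_\nu\le1$ and $\epsilon_\nu\le1$. By (11) and $|y_\nu|\le\sqrt n\,\ell_\nu$, the point $u_\nu$ lies in a fixed compact set, on which $\nabla R$ is bounded. Equations (6), (7) and (10) give

$$v_{\nu+1}=v_\nu-\kappa_\nu\big(\nabla\Phi_\nu(v_\nu)+\zeta_\nu\big),\qquad |\zeta_\nu|\le C(|y_\nu|+\rho_\nu^{-1}+\kappa_\nu)\le C\ell_\nu .$$

For large $\nu^*$, the product of $\kappa_\nu$ and the Lipschitz constant of $\nabla\Phi_\nu$ is at most one. Using $\Phi_{\nu+1}\le\Phi_\nu$ and then Lemma 3, we obtain

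$$\varphi_{\nu+1}\le\varphi_\nu-\frac{\kappa_\nu}2|\nabla\Phi_\nu(v_\nu)|^2+\frac{\kappa_\nu}2|\zeta_\nu|^2\le(1-2c_1\kappa_\nu)\varphi_\nu+C_1\kappa_\nu\ell_\nu^2$$

for fixed $c_1,C_1>0$. Since $\kappa_\nu\gg1/\nu$, we also have $(1-c_1\kappa_\nu)\ell_\nu^2\le\ell_{\nu+1}^2$ for large $\nu^*$. Therefore the bound

$$\varphi_\nu\le\varphi_{\nu_0}\chi_\nu+\frac{C_1}{c_1}\ell_\nu^2,\qquad \chi_\nu=\prod_{j=\nu_0}^{\nu-1}(1-2c_1\kappa_j), \tag{12}$$

passes from $\nu$ to $\nu+1$. Lemma 2 also gives

$$\epsilon_{\nu+1}\le C(\kappa_\nu+|u_{\nu+1}-u_\nu|)\le C\ell_\nu.$$

For small $\varepsilon$ and large $\nu^*$, both $\varphi_{\nu+1}$ and $\epsilon_{\nu+1}$ are thus at most one. By induction, these estimates hold in every round.

By (11), (12) and Lemma 2, throughout round $\nu$,

$$\operatorname{dist}\big((\eta,\omega,u),\Omega_\nu\big)\le C\big(d_0\sqrt{\chi_\nu}+\ell_\nu\big).$$

After decreasing $\varepsilon$ and increasing $\nu^*$, this gives $|\eta_k|<\eta^+$ at all times. The solution therefore solves the original system, and

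$$|f_k|\le\bar f_k-\mu_\nu+C\big(d_0\sqrt{\chi_\nu}+\ell_\nu\big).$$

Since $\ell_\nu/\mu_\nu\to0$, the first claim follows. For $\nu\ge2\nu_0$ we have $\chi_\nu\le\exp(-c\nu^{3/5})\le\ell_\nu^2$, which gives the second. ∎

## IV. Global optimality

The admissible cooling rate depends on how far (2) is from a convex problem in the angles. Define

$$\Delta=\inf\big\{\operatorname{osc}_\Theta(R\circ P-J):\ J:\mathbb R^n\to\mathbb R\text{ convex}\big\}<\infty .$$

**Assumption 2.** The sequence $\beta_\nu\ge1$ is nondecreasing and tends to infinity, $\beta_{\nu+1}-\beta_\nu=O(1/\nu)$, and $\Delta\cdot\limsup_\nu(\beta_\nu/\log\nu)<1/5$.

The choice $\beta_\nu=\sqrt{\log\nu}$ satisfies this assumption for every network and every $R$. In all cases $\beta_\nu=O(\log\nu)$.

In this section constants may also depend on the sequence $(\beta_\nu)$. We take $\nu$ large and omit this index from $\beta,\rho,\kappa,\ell,B$ and $\Phi$.

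**Lemma 4.** *Let $G:\mathbb R^n\to\mathbb R$ be Lipschitz with $\min_\Theta G=0$. For large $\nu$, we have $\int e^{-\beta(G+\rho B)}dx\le C$, and the probability measure $m_G\propto e^{-\beta(G+\rho B)}dx$ satisfies*

$$\int|G|\,dm_G\le C\frac{\log\beta}{\beta},\qquad\int|x|^2dm_G\le C .$$

*Here $C$ may depend on $G$.*

*Proof.* Write $x=\delta+s\mathbf 1$, $d=\operatorname{dist}(x,\Theta_\nu)$ and $Q=|G|+d$. Let $L$ be the Lipschitz constant of $G$. Then $G\ge-Ld$, so $|G|\le G+2Ld$. For large $\rho$, (11) gives $\frac12\rho B\ge(2L+1)d-C/\rho$. Also $\frac12\rho B\ge\frac a4\rho s^2$. Hence

$$G+\rho B\ge Q+\tfrac a4\rho s^2-C/\rho .$$

Since $1\le\beta\le\rho$ and $d\ge c|\delta|-C$, for every $t\ge0$,

$$\int_{Q\ge t}e^{-\beta(G+\rho B)}dx\le Ce^{-\beta t/2}\int e^{-d/2-a\beta\rho s^2/4}dx\le C(\beta\rho)^{-1/2}e^{-\beta t/2}.$$

Taking $t=0$ proves the first claim.

For a lower bound, let $\delta^*$ minimize $G$ on $\Theta$. Consider the points with

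$$\delta\in(1-2/\beta)\delta^*+\Theta/\beta,\qquad |s|\le(\beta\rho)^{-1/2}.$$

They satisfy $\delta\in(1-1/\beta)\Theta\subset\Theta_\nu$, because $\beta\mu_\nu\to0$. They also satisfy $|x-\delta^*|\le C/\beta$. So $\beta(G+\rho B)\le C$ on a set of volume $c\beta^{1-n}(\beta\rho)^{-1/2}$. It follows that

$$m_G(Q\ge t)\le\min\{1,\,C\beta^{n-1}e^{-\beta t/2}\}.$$

Integrating this tail bound and using $|x|\le Q+C$ proves the two moment estimates. ∎

The next lemma shows that the growing penalty $\rho$ does not slow the exploration. The reason is that the constraints are convex in the angles, although the controller moves the injections.

**Lemma 5.** *There is a function $\tilde R$ with bounded Lipschitz gradient, equal to $R$ near $P(\Theta)$, such that the following holds for large $\nu$. With*

$$\Psi=\beta(\tilde R-R^*+\rho\Phi),\qquad \pi\propto e^{-\Psi(u)}du,$$

*we have $\int e^{-\Psi}du\le C$, $\ \int|\tilde R-R^*|\,d\pi\le C\log\beta/\beta$, and $C_\pi\le C\nu^{1/5}$.*

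*Proof.* Choose $\Delta'>\Delta$ such that $\beta\Delta'\le\frac15\log\nu$ for large $\nu$. Choose a convex $J$ with $\operatorname{osc}_\Theta(R\circ P-J)<\Delta'$. We may assume that $J$ is smooth with bounded first and second derivatives, by approximating it on $\Theta$ with a maximum of finitely many affine functions and mollifying. Adding a constant, we may also assume that $R\circ P-J$ vanishes somewhere on $\Theta$.

On $\Theta$ we have $\nabla V=P$. So on a small neighborhood of $\Theta$, the values of $R\circ\nabla V-J$ lie in an interval of length $\Delta'$ that contains zero. Let $\psi$ be a smooth cutoff with values in $[0,1]$, compactly supported in that neighborhood and equal to one near $\Theta$. Set

$$\tilde J=J+\psi\cdot(R\circ\nabla V-J),\qquad\tilde R=\tilde J\circ X .$$

Then $\tilde R$ has the stated regularity, $\operatorname{osc}_{\mathbb R^n}(\tilde J-J)\le\Delta'$, and $\min_\Theta\tilde J=R^*$.

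In the coordinates $x=X(u)$, the density of $\pi$ is proportional to $e^{-\beta(\tilde J+\rho B)}\det K$, where $c\le\det K\le C$. Lemma 4 with $G=\tilde J-R^*$ therefore gives the first two claims.

The measure proportional to $e^{-\beta(J+\rho B)}dx$ is log-concave. Its second moment is bounded by Lemma 4 with $G=J-\min_\Theta J$, so its Poincaré constant is bounded by (F1). Applying (F2) to the change of density and then to the map $\nabla V$ gives $C_\pi\le Ce^{\beta\Delta'}\le C\nu^{1/5}$. ∎

**Theorem 2.** *Let Assumptions 1 and 2 hold, and initialize the closed loop as in Theorem 1.*

1. *For all large $\nu$ and all times $t$ in round $\nu$,*
$$\mathbb E\,|R(u(t))-R^*|\le C\,\frac{\log\beta_\nu}{\beta_\nu}.$$
*Moreover, $\operatorname{dist}(u(t),\mathcal U^*)\to0$ in probability.*

2. *Almost surely, $\frac1t\int_0^t|R(u(t'))-R^*|\,dt'\to0$.*

3. *If $\mathcal U^*=\{u^*\}$, then the mean price $\frac1\nu\sum_{j=\nu_0}^{\nu}\lambda_j$ converges almost surely to the locational marginal prices $\nabla R(u^*)$.*

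*Proof.* Let $\mathcal F_j$ be generated by the $\xi_i$ with $i<j$, and put $\tau_j=h_j/\beta_j$. By (6) and (10),

$$u_{j+1}=u_j+g_j+w_j,\qquad g_j=-h_j\nabla R(u_j)-\kappa_j\nabla\Phi_j(u_j)+O(\kappa_j^2). \tag{13}$$

Here $g_j$ is $\mathcal F_j$-measurable and $|g_j|\le C\kappa_j$. By Theorem 1, for large $j$ the point $u_j$ is within $C\ell_j$ of $P(\Theta_j)$. In particular, it lies in the region where $\tilde R=R$.

*Step 1: Clipping is rare.* We claim that each component of $y_j$ satisfies $\mathbb Ee^{zy_{j,i}}\le e^{2z^2/\rho_j}$ for all real $z$. This holds for $j=\nu_0$. If it holds for $j$, then the argument of the clip in (7) has moment generating function at most

$$\exp\big(2z^2(1-\kappa_j/2)/\rho_j\big)\le\exp(2z^2/\rho_{j+1}).$$

That argument is symmetrically distributed, and clipping can only decrease $\cosh(z\,\cdot)$. This proves the claim. By Chernoff's bound, clipping occurs in round $j$ with probability at most

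$$2n\exp(-\rho_{j+1}\ell_{j+1}^2/8)\le2n\exp(-j^{1/30}/8). \tag{14}$$

Almost surely, it occurs only finitely often.

*Step 2: Comparison with a diffusion.* Fix a large $\nu$, put $j_0=\nu-\lceil\nu^{3/4}\rceil$, and condition on $\mathcal F_{j_0}$. On an enlarged probability space, realize the vectors $\sqrt{\tau_j}\,\xi_j$, for $j_0<j<\nu$, as the increments of a Brownian motion $W$ over consecutive intervals $I_j$ of lengths $\tau_j$. Their total length $S$ satisfies

$$c\,\nu^{1/4}/\beta\le S\le C\nu^{1/4}/\beta .$$

Define

$$Y_0=u_{j_0}+g_{j_0}+\sqrt{2\tau_{j_0}}\,\xi_{j_0},\qquad dY=\alpha_tdt+\sqrt2\,dW .$$

On $I_j$, let $\alpha_t=g_j/\tau_j$ if there was no clipping in rounds $j_0,\dots,j-1$. Otherwise let $\alpha_t=-\nabla\Psi(Y_t)$. In the first case, $Y$ equals $u_j$ at the start of $I_j$. Hence $Y_S=u_\nu$ on the event $\mathcal A_\nu$ that there is no clipping in rounds $j_0,\dots,\nu-1$.

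Only the first case contributes to the integral in (F4). In this window, $|\beta_j-\beta|$, $|\rho_j/\rho-1|$ and $|\mu_j-\mu_\nu|$ are all $O(\nu^{-1/4})$. So (13) gives

$$|g_j/\tau_j+\nabla\Psi(u_j)|\le C\beta\big(\rho\nu^{-1/4}+\kappa_j^2/h_j\big)\le C\beta\nu^{-3/20}.$$

The Lipschitz constant of $\nabla\Psi$ is at most $C\beta\rho$. On $I_j$, the conditional mean square of $Y_t-u_j$ is at most $C(\kappa_j^2+\tau_j)\le C\nu^{-1/2}$. Together these bounds give

$$\mathbb E\int_0^S|\alpha_t+\nabla\Psi(Y_t)|^2dt\le CS\beta^2\nu^{-3/10}\le C\beta\nu^{-1/20}. \tag{15}$$

*Step 3: The diffusion mixes within the window.* The density $p$ of $Y_0$ is Gaussian with covariance $2\tau_{j_0}I$. Its mean is within $C\ell$ of $P(\Theta_\nu)$. By (11),

$$\Psi(Y_0)\le C\beta(1+\rho\ell^2)+C\kappa|\xi_{j_0}|^2 .$$

Since $\kappa\to0$ and $\rho\ell^2=\nu^{1/30}$, Lemma 5 gives

$$\int p^2/\pi\le\|p\|_\infty\Big(\int e^{-\Psi}\Big)\,\mathbb Ee^{\Psi(Y_0)}\le\exp(C\beta\nu^{1/30}).$$

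The same lemma gives $S/C_\pi\ge c\nu^{1/20}/\beta$, which dominates $\beta\nu^{1/30}$. Combining (F3), (F4) and (15), we obtain

$$\|\operatorname{law}(Y_S\mid\mathcal F_{j_0})-\pi\|_{TV}\le C\sqrt\beta\,\nu^{-1/40},$$

uniformly over the past.

*Step 4: Convergence in mean.* Put $E_\nu=|R(u_\nu)-R^*|\,1_{\mathcal A_\nu}$. Since $u_\nu$ is bounded, $E_\nu\le\min\{C,|\tilde R(Y_S)-R^*|\}$. Step 3 and Lemma 5 imply

$$\mathbb E[E_\nu\mid\mathcal F_{j_0}]\le C\log\beta/\beta. \tag{16}$$

By (14), the probability of the complement of $\mathcal A_\nu$ is smaller than any power of $1/\nu$. Also $|u(t)-u_\nu|\le C\kappa$ during round $\nu$. This proves the estimate in claim 1. The distance from $u(t)$ to the compact set $P(\Theta)$ tends to zero, so convergence to $\mathcal U^*$ in probability follows.

*Step 5: Time averages.* The variables $E_\nu'=E_\nu-\mathbb E[E_\nu\mid\mathcal F_{j_0(\nu)}]$ are bounded, and $\mathbb E[E_j'E_\nu']=0$ for $j\le j_0(\nu)$. Their mean up to index $\nu$ therefore has second moment $O(\nu^{-1/4})$. By the Borel–Cantelli lemma, it tends to zero almost surely along $\nu=i^5$. By boundedness, it does so along all $\nu$. With (16) and Step 1, this gives

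$$\frac1\nu\sum_{j\le\nu}|R(u_j)-R^*|\to0\quad\text{almost surely}. \tag{17}$$

Each round up to $\nu$ lasts at most $2T_\nu$, and for large $\nu$ the elapsed time is at least $c\nu T_\nu$. Hence (17) proves claim 2.

*Step 6: Prices.* By (6),

$$\lambda_j-\nabla R(u_j)=\sqrt j\,(u_{j+1}-u_j)-\sqrt j\,w_j .$$

Since $u_j$ is bounded, summation by parts shows that the first terms add up to $O(\sqrt\nu)$. Apart from finitely many indices, $\sqrt j\,w_j$ coincides with a sequence of independent centered Gaussian vectors of variance $O(\sqrt j)$. Their sum is $o(\nu)$ almost surely, by Kolmogorov's strong law.

If $\mathcal U^*=\{u^*\}$, then (17) and compactness give $\frac1\nu\sum_{j\le\nu}|u_j-u^*|\to0$ almost surely. Claim 3 follows. ∎

**Remark 1.** With $\beta_\nu=1+b\log\nu$, where $b>0$ and $b\Delta<1/5$, the expected welfare gap is $O(\log\log t/\log t)$. If $R$ is convex, the linearized model provides the convex function $J(\delta)=R(D\Gamma D^T\delta)$. This gives

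$$\Delta\le\frac\Lambda3\sum_k\gamma_k\bar\eta_k^3,$$

where $\Lambda$ bounds $|D^T\nabla R|_\infty$ on the segments from $P(\delta)$ to $D\Gamma D^T\delta$, for $\delta\in\Theta$. For convex costs, $\Delta$ is thus bounded by the error of the linearized power flow.

### Comparison with earlier controllers

The controllers of [1] are time-invariant and require convexity and a communication graph. Here the price is read from the grid, and the network data enter only through the requirement that $\nu_0$ be large. Information still travels between buses, but only as the physical response to the injections.

The controller pays for this in three ways. It needs a common clock. Its probes vanish, so exact measurements matter. Its optimality guarantee is asymptotic and slow, and we do not claim that individual trajectories of the dispatch converge. The exponents were chosen to keep the proof short, and they are not a practical tuning.

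## V. An academic example

The gap between (3) and global optimality is already unbounded for the quadratic costs and utilities of [1], however small the angle limits are.

**Proposition 1.** *Let $\alpha\in(0,\pi/2)$ and $\varrho>0$. There is a ring network with $\bar\eta_k=\alpha$ on every line, and strictly convex quadratic $R_i$ with $R_i(0)=0$, in which a local optimum of (2) attains less than the fraction $\varrho$ of the maximal welfare.*

*Proof.* Take buses $0,\dots,N$ with $N=3p$. For $k\ge1$, line $k$ joins buses $k-1$ and $k$, with $\gamma_k=1$ and $\eta_k=\delta_{k-1}-\delta_k$. Line $0$ joins buses $0$ and $N$, with $\gamma_0=1/N$ and $\eta_0=\sum_{k\ge1}\eta_k$. Let $R_i(u_i)=iu_i+\epsilon u_i^2$. For $\epsilon=0$, the welfare is

$$\sum_{k=1}^N\sin\eta_k+\sin\eta_0 .$$

Near the point $\eta_1=\dots=\eta_N=\alpha/N$, Jensen's inequality and $\eta_0\le\alpha$ bound this by $N\sin(\alpha/N)+\sin\alpha$, with equality only at that point. It is therefore a strict local maximum, with welfare below $2\alpha$.

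Now give $p$ of the lines $1,\dots,N$ the angle $-\alpha$, and the other $2p$ the angle $\alpha/2$. Then $\eta_0=0$, so this point is feasible. Its welfare is $p\,(2\sin(\alpha/2)-\sin\alpha)$, which exceeds $4\alpha/\varrho$ for large $p$.

For such a $p$ and small $\epsilon>0$, a local maximum with welfare below $2\alpha$ persists, while the global maximum exceeds $2\alpha/\varrho$. ∎

In this example the linearized model, with the same angle limits, also predicts a welfare of at most $2\alpha$. Both linearization and local optimization can thus miss almost all of the attainable welfare, whereas Theorem 2 recovers it.

## VI. Conclusions and future research

We have solved the congestion problem raised in [1], for separable costs, on arbitrary lossless fixed-voltage networks with a freely adjustable injection at every bus. Reciprocity lets each bus read its congestion price from its own frequency, and private dither leads the dispatch out of local optima. Given a common clock, exact measurements, small initial gains and slow cooling, the welfare approaches its global maximum in probability and in time average. If the grid starts at a strictly admissible steady state, no line is ever overloaded.

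### Future research

Hard capacity limits and buses without flexible participants remove the convex description of the feasible set in the angles, on which Lemmas 3 and 5 rely. Line losses break the symmetry used in (9). Voltage dynamics as in [2] retain a Hamiltonian and may be easier to include. It is also open how much welfare must be given up when measurement noise forces the probes to keep a fixed amplitude.
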